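\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}

\title{Exact pathfinding on LRX Cayley graphs:\\
word metric, longest element and growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the LRX graph, the Cayley graph of $S_n$ generated by the
two cyclic shifts and one adjacent transposition. Chervov et al.\ located its
largest distance between $n(n-1)/2-n/2-1$ and $n(n-1)/2+3n$. We determine every
distance exactly. We give a formula for the length of an arbitrary permutation,
and an algorithm that finds a shortest word in time polynomial in $n$. From the
formula we deduce that for each $n\ge4$ exactly one permutation has length
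$n(n-1)/2$, and that all others are shorter. We also find the limit law of the
growth. A random permutation has length about $5n^2/12$, with fluctuations of
order $n^{3/2}$ governed by the minimum of an explicit Gaussian process on the
circle. This disproves the conjecture that the limit is a Gumbel law.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Broader context}

A bound on the diameter of a Cayley graph describes only the hardest instance of
pathfinding. The distance function itself says much more. It tells us which move
to make from any state, which states are farthest, and how the states are
distributed among the layers. For general generators of permutation groups its
computation is intractable \cite{EG,Jerrum}, which is one reason for
approximating it by machine learning. We compute it exactly for the family that
serves as the main benchmark in \cite{RL}.

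\subsection{Case study: the LRX Cayley graph}

{\bf Generators.}
A state is a permutation $g=(g_0,\dots,g_{n-1})$ of $0,\dots,n-1$. The moves $L$
and $R$ shift it cyclically to the left and to the right, and $X$ exchanges
$g_0$ and $g_1$. The \emph{length} $|g|$ is the least number of moves that sort
$g$. Throughout, $n\ge4$ and $N=n-1$.

Positions and values are residues modulo $n$. In formulas we represent both by
$1,\dots,n$, writing $n$ in place of $0$. With this convention the element
$\ell_n=(1,0,n-1,\dots,2)$ is given by $g_i=n+1-i$.

\medskip\noindent
{\bf Known bounds and questions.}
Chervov et al.\ \cite{RL} obtained
\begin{equation}\label{eq:old}
 \binom n2-\frac n2-1\ \le\ \max_g|g|\ \le\ \binom n2+3n,
\end{equation}
and Antiufeev \cite{Ant} raised the lower bound to $\binom n2$, the value
predicted in \cite{OEIS}. The paper \cite{RL} also raises the problem of an
optimal algorithm of polynomial complexity. On the basis of exhaustive search
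for $n\le15$, it conjectures that $\ell_n$ is the only longest element and that
the growth has a Gumbel limit. We settle these three questions.

\subsection{Mathematical contributions}\label{sec:contrib}

{\bf The length of every permutation.}
Let $C$ be the cycle graph on $\Z/N$, and call its vertices \emph{floors}. For
$g\in S_n$, $s\in\Z$ and $k\in\Z^n$ put
\begin{equation}\label{eq:data}
 d_i=g_i-i+s+Nk_i,\qquad D=\sum_{i=1}^n|d_i|,\qquad
 I=\sum_{1\le i<j\le n}\bigl|k_j-k_i-[g_i>g_j]\bigr|,
\end{equation}
where $[\,\cdot\,]$ is the indicator. For $1\le i\le n$, place a \emph{token} on
floor $i-1$. Its \emph{route} is the walk of $|d_i|$ steps from that floor,
upwards if $d_i>0$ and downwards if $d_i<0$. The route ends at the token's
\emph{home}. The one floor that holds two tokens is the \emph{cabin}.

An \emph{arc} is a path in $C$ with between $1$ and $N-1$ floors; it has two
boundary edges. An arc is \emph{closed} if the routes of all tokens standing in
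it stay in it. A \emph{trap} is a closed arc containing the cabin such that some
token outside it has $d_i\ne0$. A \emph{cover} is a set of edges that contains a
boundary edge of every trap. Let $\tau$ be the least size of a cover.

\begin{theorem}\label{thm:main}
For every $g\in S_n$,
\[
 |g|=\min_{s\in\Z,\ k\in\Z^n}\,(I+D+2\tau).
\]
This minimum, and a shortest word sorting $g$, can be computed in time
polynomial in $n$.
\end{theorem}

For example, take $g=\ell_4$, $s=0$ and $k=(-1,0,0,1)$. Then $d=(0,1,-1,0)$ and
$I=D=2$. The cabin alone is the only trap, so $\tau=1$ and the total is $6$.

\medskip\noindent
{\bf Uniqueness of the longest element.}
Maximizing the formula closes the gap in \eqref{eq:old} and also identifies the
last layer of the graph.

\begin{theorem}\label{thm:longest}
We have $|\ell_n|=\binom n2$, and $|g|<\binom n2$ for every $g\ne\ell_n$.
\end{theorem}

\noindent
{\bf Limit law for growth.}
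Let $\xi_r,\eta_r$ $(r\ge1)$ be independent standard normal variables, and
consider the random continuous function
\[
 Z(t)=\frac1{\sqrt2\,\pi^2}\sum_{r\ge1}\frac{2-(-1)^r}{r^2}
 \bigl(\xi_r\cos2\pi rt+\eta_r\sin2\pi rt\bigr).
\]

\begin{theorem}\label{thm:growth}
If $g$ is uniform in $S_n$, then
\[
 \frac{|g|-\frac5{12}n^2}{n^{3/2}}\ \longrightarrow\ \min_{0\le t\le1}Z(t)
\]
in distribution as $n\to\infty$. No affine normalization of $|g|$ converges to a
Gumbel law or to a nondegenerate Gaussian law.
\end{theorem}

\noindent
{\bf In summary}, the worst-case estimate \eqref{eq:old} is replaced by an
efficiently computable equality for each element, and both the extreme and the
typical behavior follow from it. No proof relies on computer calculations.

\subsection{Review. Sorting on a circle: results and techniques}

{\bf LRX diameter.}
Quadratic bounds preceding \eqref{eq:old} appear in \cite{BKL,Kup}. The idea of
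counting exchanges through the cyclic order of triples is taken from \cite{RL}.
Words for $\ell_n$ and other reflections, which reverse two half-circles, are
given in \cite{RL,Ant}, and Proposition~\ref{prop:half} uses words of this kind.
Lehnert \cite{Leh} used the device of deleting letters from a word for a
reversal in Houghton's group. The inequality $|\ell_n|\ge\binom n2$ is due to
Antiufeev \cite{Ant}; we give a separate short derivation from
Theorem~\ref{thm:main}.

\medskip\noindent
{\bf Counting exchanges only.}
Jerrum \cite{Jerrum} found a polynomial optimal algorithm for the generating set
of all $n$ cyclically adjacent transpositions. That graph has diameter
$\lfloor n^2/4\rfloor$ \cite{vZ}. If the target is prescribed only up to
rotation, the worst case is $\lfloor(n-1)^2/4\rfloor$ \cite{Zub,AAR}. In these
models, travel between exchanges costs nothing. Our lifts, the numbers $c_{ij}$
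of Section~\ref{sec:triples}, and the contraction step in
Proposition~\ref{prop:approx} follow Jerrum's approach.

\medskip\noindent
{\bf Counting travel only.}
Karp's elevator problem \cite[\S5.4.8]{Knuth} asks for the shortest journey that
delivers passengers along a line. Graf \cite{Graf} solved a related problem for
a robot on a tree. The task \emph{Ancient Books} \cite{IOI} charges for escaping
from nested intervals around the starting point. These are the sources of the
elevator picture and of the growing intervals in
Proposition~\ref{prop:tau}. For LRX one must in addition minimize travel and
exchanges simultaneously, allow routes to wind around a cycle, and optimize over
all windings.

\section{Elevator model and exact pathfinding}

We first lift the problem to periodic sequences of integers. We then compute the
distance function there, and finally minimize over the lifts.

\subsection{Setup: lifts and moves}

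A \emph{lift} of $g$ is an integer sequence $u=(u_i)_{i\in\Z}$ with
$u_{i+n}=u_i+n$ and $u_i\equiv g_i\pmod n$. The move $L$ replaces each $u_i$ by
$u_{i+1}$, the move $R$ replaces it by $u_{i-1}$, and $X$ exchanges $u_{tn}$ and
$u_{tn+1}$ for all $t$. A word \emph{sorts} $u$ if it leads to the sequence
$u_i=i$. Running a word backwards from this sequence shows that it sorts $g$ if
and only if it sorts some lift of $g$.

Write $u_i=g_i+n\kappa_i$ for $1\le i\le n$, and put
\[
 h=\frac1n\sum_{i=1}^n(u_i-i)=\sum_{i=1}^n\kappa_i,\qquad
 \phi(i)=i-\lceil i/n\rceil .
\]
Then $\phi(i+n)=\phi(i)+N$. The increment $\phi(i+1)-\phi(i)$ is $0$ if
$n\mid i$, and $1$ otherwise. A token is a value modulo $n$. The token in
position $i$ stands on floor $h+\phi(i)$, has home $\phi(u_i)$, and has signed
route length
\[
 d_i=\phi(u_i)-\phi(i)-h=g_i-i-h+N\kappa_i\qquad(1\le i\le n).
\]
In particular $\sum_i d_i=-h$. Let $I(u)$ count the pairs $i<j$ with $u_i>u_j$,
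up to simultaneous translation by $n$. For $1\le i<j\le n$, the classes of $i$
and $j$ contribute
$|\lfloor(u_j-u_i)/n\rfloor|=|\kappa_j-\kappa_i-[g_i>g_j]|$ such pairs.

Up to a rotation of $C$, these are the data \eqref{eq:data} for
$(s,k)=(-h,\kappa)$. Conversely, any $(s,k)$ gives the same $d$ and $I$ as the
lift with $\kappa_i=k_i-s-\sum_jk_j$. We therefore call pairs $(s,k)$ lifts as
well.

The cabin is floor $h$. It holds the token $x$ in position $0$ and the token $y$
in position $1$. The move $L$ raises $h$ by one and lowers every position by
one, and $R$ does the opposite. This gives Table~\ref{tab:moves}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|l|}
\hline
Move & Elevator & Change of $I$\\
\hline
$L$ & cabin goes up with $y$; $d_y$ decreases by $1$ & $0$\\
$R$ & cabin goes down with $x$; $d_x$ increases by $1$ & $0$\\
$X$ & all floors and routes stay the same & $-1$ if $u_0>u_1$, else $+1$\\
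\hline
\end{tabular}
\caption{LRX moves in elevator terms. Other tokens keep their floors and routes.}
\label{tab:moves}
\end{table}

One floor, the \emph{goal}, is the home of two tokens, and every other floor is
the home of one. An arc $J$ containing the cabin holds $|J|+1$ tokens, where
$|J|$ is its number of floors. Hence:
\begin{equation}\label{eq:count}
\parbox{0.85\textwidth}{\itshape A closed arc that contains the cabin also
contains the goal, and every token whose home is in the arc stands in the arc.}
\end{equation}

\subsection{The distance function of a lift}

The next statement gives the formula in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lift}
Every word sorting a lift $u$ has at least $I$ letters $X$ and at least
$D+2\tau$ shifts. Some word attains both bounds.
\end{proposition}

\begin{proof}
{\bf Lower bound.}
The bound on exchanges follows from Table~\ref{tab:moves}. Each shift changes
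$D$ by $\pm1$; call it \emph{wasteful} if it increases $D$. The number of shifts
in a sorting word is $D$ plus twice the number of wasteful ones.

Let $J$ be a trap of $u$. Some token outside $J$ has to be moved, so the cabin
must leave $J$. Until it first does so, $J$ remains closed. The first exit
therefore carries a token whose route lies in $J$, and is wasteful. So the edges
crossed by wasteful shifts form a cover, and there are at least $\tau$ such
shifts.

\smallskip\noindent
{\bf Upper bound.}
If $u_0>u_1$, then $X$ lowers $I$ and preserves $D$ and $\tau$. By induction it
suffices to show that if $u$ is unsorted and $u_0<u_1$, then some shift lowers
$D+2\tau$. Note that $u_0<u_1$ implies $d_x\le d_y$.

Let $u^+$ and $u^-$ be the results of $L$ and $R$, and let $e^\pm$ be the edge
$\{h,h\pm1\}$. A trap of $u^\pm$ that contains floor $h$ has $e^\pm$ as an
internal edge, and is also a trap of $u$. Call the other traps of $u^\pm$
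\emph{fresh}.

\smallskip\noindent
{\bf Claim.} The lifts $u^+$ and $u^-$ cannot both have a fresh trap.

\smallskip
Suppose $J^+$ and $J^-$ are such traps, and let $Q=J^+\cap J^-$. By
\eqref{eq:count}, $Q$ contains the goal, so $|Q|+1$ tokens have their home in
$Q$. Again by \eqref{eq:count}, each of them stands in $J^+$ in the state $u^+$,
and in $J^-$ in the state $u^-$. The first condition excludes $x$ and the second
excludes $y$. The other tokens do not move, and only $|Q|$ of them stand in $Q$.
This proves the claim.

\smallskip
Fix a minimum cover $E$ for $u$.

\emph{Case 1: $d_y\le0$ and $e^+\in E$.}
In $u^+$ the route of $y$ visits $h$, so there is no fresh trap. Thus
$E\setminus\{e^+\}$ is a cover for $u^+$. The move $L$ raises $D$ by one and
lowers $\tau$ by at least one. Symmetrically, $R$ works if $d_x\ge0$ and
$e^-\in E$. From now on assume that neither situation occurs.

\emph{Case 2: $d_x<0<d_y$.}
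Both shifts lower $D$. By the claim, one of them creates no fresh trap, and $E$
remains a cover after it.

\emph{Case 3: $d_x\ge0$ and $d_y>0$.}
Here $e^-\notin E$, and $L$ lowers $D$. We check that $E$ is a cover for $u^+$.
A fresh trap has the form $J=[h+1,b]$ with $h+d_y\le b<h+N$. If $d_x>0$, then
$d_x\le d_y$ puts the home of $x$ in $J$, contrary to \eqref{eq:count}. So
$d_x=0$. The token outside $J$ with a nonzero route is then different from $x$,
and $[h,b]$ is a trap of $u$. Since $e^-\notin E$, the edge $\{b,b+1\}$ belongs
to $E$, as required. The case $d_x<0$, $d_y\le0$ is symmetric.

\emph{Case 4: $d_x\ge0\ge d_y$.}
Then $d_x=d_y=0$, so $\{h\}$ is closed. Neither of its boundary edges is in $E$,
so it is not a trap, and all $d_i$ vanish. Hence $h=0$ and $\phi(u_i)=\phi(i)$
for all $i$. Together with $u_0<u_1$, this says that $u$ is sorted, which was
excluded.
\end{proof}

\subsection{An optimal algorithm of polynomial complexity}

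From now on we use the coordinates of Section~\ref{sec:contrib}. Token $i$
stands on floor $i-1$ and has home $g_i-1+s$; the cabin is floor $0$ and the
goal is floor $s$. Replacing $(s,k)$ by $(s+N,k-(1,\dots,1))$ changes nothing,
so we may take $0\le s<N$. For fixed $s$ the homes are fixed, and $k$ selects
the routes. An edge is \emph{idle} if no route uses it.

\begin{proposition}\label{prop:tau}
For a given lift, $\tau$ is the cost of a shortest path in a directed graph with
$O(n^2)$ vertices that can be built in polynomial time.
\end{proposition}

\begin{proof}
The vertices are the arcs containing the cabin, together with $C$ itself. A
vertex is terminal if it contains all tokens with $d_i\ne0$. A nonterminal arc
$J$ may be extended by one floor across either boundary edge. The extension
costs $0$ if the route of a token standing in $J$ leaves $J$ through that edge,
and costs $1$ otherwise. Consider paths from $\{0\}$ to a terminal vertex.

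Such a path starts inside any given trap and does not end inside it. The first
extension that leaves the trap crosses its boundary and costs $1$. So the paid
edges form a cover. Conversely, let $E$ be a cover, and extend for free whenever
possible. A nonterminal arc with no free extension is a trap, so it can be
extended across an edge of $E$. No edge is crossed twice, so the cost is at most
$|E|$.
\end{proof}

The difficulty in minimizing over $k$ is the term $\tau$. It can be controlled
by fixing just two routes.

\begin{proposition}\label{prop:two}
Let $u$ be a lift without idle edges, and let $p$ be a token with
$|d_p|=M=\max_i|d_i|$. There is a token $q$ with the following property. If a
lift $v$ has the same $s,d_p,d_q$ as $u$, has no idle edges, and has all routes
of length at most $M$, then $\tau(v)\le\tau(u)$.
\end{proposition}

\begin{proof}
Let $E$ be a minimum cover for $u$. Call an arc $B$ \emph{exposed} if it avoids
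the cabin, has no boundary edge in $E$, and the tokens standing in $B$ are
exactly those with home in $B$. This notion depends only on $s$ and $E$.

If $p$ stands in no exposed arc, take $q=p$. Otherwise the union $B^*$ of the
exposed arcs containing $p$ is itself exposed. In $u$, the route of some token
$q$ standing outside $B^*$ meets $B^*$. Indeed, if there were no such token, the
complement of $B^*$ would be closed. It is not a trap, because $E$ is a cover.
So all tokens in $B^*$ would have $d_i=0$, and the boundary edges of $B^*$ would
be idle. The route of $q$ starts and ends outside $B^*$, and so visits every
floor of $B^*$.

Suppose that $v$ has a trap $J$ with no boundary edge in $E$. By
\eqref{eq:count}, its complement $B$ is exposed. If $p$ stands in $B$, then
$B\subseteq B^*$. In that case $q$ stands in $J$ and its route leaves $J$, which
is impossible. So $p$ stands in $J$, and $M\le|J|-1$. Now some route of $v$ uses
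a boundary edge of $J$. It must start and end in $B$, so it passes through all
of $J$. Its length is at least $|J|+1>M$, a contradiction. Hence $E$ is a cover
for $v$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
{\bf Bounding the routes.}
If $|d_i|\ge2N$, change $k_i$ by one so as to shorten this route by $N$. Then
$D$ drops by $N$, and $I$ grows by at most $N$. The route still visits every
floor, so the traps do not change. Hence some optimal lift has all $|d_i|<2N$.

\smallskip\noindent
{\bf Minimizing $I+D$ on a box.}
Fix $s$, and let $k$ range over a product of finite integer intervals. Each term
of $I+D$ is a convex function of one integer, either $k_i$ or $k_j-k_i$.
Interpolate it linearly between consecutive integers. Minimizing the resulting
function over the real box is a linear program of polynomial size.

Given a real minimizer, apply the standard rounding
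$\hat k_i=\lfloor k_i+\theta\rfloor$, with a single $\theta$ uniform in $[0,1)$.
The variables $\hat k_i$ and $\hat k_j-\hat k_i$ have means $k_i$ and $k_j-k_i$,
and each takes only the floor and the ceiling of its mean as values. So the
expectation of $I+D$ equals the real minimum. The best of the at most $n+1$
roundings is therefore an integer minimizer.

\smallskip\noindent
{\bf Excluding idle edges.}
For fixed $s$ and a fixed edge, each token has exactly one route to its home
that avoids the edge. So for each $s$ at most $N$ lifts have an idle edge, and
they can be listed. A box with one point removed is a disjoint union of at most
$2n$ boxes: split according to the first coordinate that differs from the point,
and the sign of the difference (as in \cite{Lawler}). A box with all the listed
lifts removed is thus a union of $O(n^2)$ boxes.

\smallskip\noindent
{\bf The algorithm.}
\begin{enumerate}
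\item For each $s$, list the lifts that have an idle edge.
\item For each $s$, each pair of tokens $p,q$ (possibly equal), and each choice
of their routes with $|d_q|\le|d_p|<2N$, consider the lifts that use these two
routes, have all $|d_i|\le|d_p|$, and have no idle edge. If there are any, add
to the list one of them that minimizes $I+D$.
\item Using Proposition~\ref{prop:tau}, select a listed lift with the least
value of $I+D+2\tau$.
\item Until this lift is sorted, apply a move that lowers $I+D+2\tau$.
\end{enumerate}
Take an optimal lift with all $|d_i|<2N$. If it has an idle edge, it is listed
in step~1. Otherwise Proposition~\ref{prop:two} shows that step~2 lists a lift
with no larger $I+D$ and no larger $\tau$. So step~3 finds an optimal lift, and
step~4 produces a shortest word by Proposition~\ref{prop:lift}. Step~2 has
$O(n^3)$ choices and requires $O(n^5)$ linear programs in total. The listed
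vectors $k$ have bounded entries, so step~4 takes $O(n^2)$ moves.
\end{proof}

\section{The longest element and the diameter}

Theorem~\ref{thm:longest} is the combination of Propositions~\ref{prop:lower},
\ref{prop:half} and~\ref{prop:nohalf} below. We write $\|a\|$ for the distance
from $a$ to $N\Z$, so that $\sum_{a\in\Z/N}\|a\|=\lfloor N^2/4\rfloor$.

\subsection{Cyclic order of triples}\label{sec:triples}

Let $T$ be the number of triples of positions whose cyclic order is reversed by
$g$. Put $\delta_i=g_i-i$. For a lift $(s,k)$ and $i\ne j$, define
\[
 c_{ij}=k_j-k_i-[g_i>g_j]+[i>j],\qquad
 w_i=\frac{\delta_i}n+\frac sN+k_i=\frac{d_i}N-\frac{\delta_i}{nN}.
\]
Then $c_{ji}=-c_{ij}$ and $I=\sum_{i<j}|c_{ij}|$. A cyclic sequence of three
distinct numbers has one or two descents, according to its orientation. Hence
\begin{equation}\label{eq:triple}
 |c_{ij}+c_{jl}+c_{li}|=
 \begin{cases}1,&\text{if the triple $\{i,j,l\}$ is reversed},\\
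 0,&\text{otherwise}.\end{cases}
\end{equation}
The following computation is the one behind the classical count of circular
triads \cite{KS}.

\begin{proposition}\label{prop:square}
For every lift,
\[
 I\le\frac Tn+n\min_{z\in\mathbb R}\sum_{i=1}^n(w_i-z)^2,
\]
with equality if all $|c_{ij}|\le1$.
\end{proposition}

\begin{proof}
Square \eqref{eq:triple} and sum over all triples. By antisymmetry,
\[
 T=n\sum_{i<j}c_{ij}^2-\sum_j\Bigl(\sum_{i\ne j}c_{ij}\Bigr)^2 .
\]
The inner sum equals $\delta_j+nk_j-\sum_ik_i=n(w_j-\bar w)$, where $\bar w$ is
the mean of the $w_i$. It remains to use $|c_{ij}|\le c_{ij}^2$.
\end{proof}

\subsection{Lower bound for the longest element}

\begin{proposition}[cf.\ \cite{Ant}]\label{prop:lower}
$|\ell_n|\ge\binom n2$.
\end{proposition}

\begin{proof}
Fix any lift of $\ell_n$. All triples are reversed, so by \eqref{eq:triple} the
pairs with $c_{ij}=0$ form a triangle-free graph. By Mantel's theorem it has at
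most $\lfloor n^2/4\rfloor$ edges. Hence $I\ge\lfloor N^2/4\rfloor$.

A token on floor $a$ has home $s-a$. Reflecting $C$ changes neither $D$ nor
$\tau$, so in estimating them we may assume $0\le s\le N/2$. Shortest routes
would have total length $s+\Sigma$, where $\Sigma=\sum_{a\in\Z/N}\|s-2a\|$.

Put $J_j=[-j,s+j]$. Let $j\ge0$ be the least index for which $s+2j\ge N/2$ or
$J_j$ is not closed, and put $t=s+2j$. Exclude for now the case $N=3$, $s=1$.
For $i<j$, the complement of $J_i$ has at least two floors and is reversed by
$a\mapsto s-a$. So $J_0,\dots,J_{j-1}$ are traps. Their boundaries are disjoint,
and therefore $s+2\tau\ge t$.

If $t<N/2$, some token stands in $J_j$, has its home in $J_j$, and has a route
leaving $J_j$. That route has length at least $N-t$, whereas the shortest one
has length at most $t$. This adds at least $N-2t$ to $D$. In all cases
\[
 D+2\tau\ge\Sigma+\max(t,N-t).
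\]

For odd $N$ we have $\Sigma=\lfloor N^2/4\rfloor$. For $N=2m$ we have
$\Sigma=m^2+(-1)^s\sum_a(-1)^a\|a\|$, and the last sum is $0$ for even $m$ and
$-1$ for odd $m$. Thus $\Sigma\ge m^2$ unless $m$ is odd and $s$ is even. In
that case $\Sigma=m^2-1$, but $t$ is even, so $\max(t,N-t)\ge m+1$. We conclude
that
\[
 I+D+2\tau\ge2\lfloor N^2/4\rfloor+\lceil N/2\rceil=\binom n2 .
\]

In the excluded case $I\ge2$ and $D\ge3$, so $|\ell_4|\ge5$. For $n=4$ all
generators are odd and $\ell_4$ is even. Hence $|\ell_4|\ge6$.
\end{proof}

\subsection{Upper bound: permutations with a half block}

A \emph{block} of $g$ is a cyclic interval of positions whose values form a
cyclic interval modulo $n$. The complement of a block is a block. A \emph{half
block} is a block of size $\lfloor n/2\rfloor$.

\begin{proposition}\label{prop:half}
If $g$ has a half block, then $|g|\le\binom n2$. The inequality is strict unless
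$g=\ell_n$.
\end{proposition}

\begin{proof}
Write the entries at unit distances on a circle of length $n$, and put a head in
the gap between positions $0$ and $1$. A shift moves the head to an adjacent
gap, and $X$ exchanges the two entries next to it. We must put the values in
cyclic order and leave the head between the values $0$ and $1$.

For $r\ge2$ entries in a row, number the inner gaps $1,\dots,r-1$. Two-way
bubble sort visits them in the order
\[
 1,2,\dots,r-1;\quad r-2,\dots,1;\quad 2,\dots,r-2;\quad\dots
\]
This sequence has $\binom r2$ terms, and consecutive terms differ by one. It
ends at gap $\lfloor r/2\rfloor$, which lies at distance
$\epsilon_r=\frac12[r\text{ odd}]$ from the center, towards the starting end.
Any arrangement is sorted by exchanging at a suitable subsequence. Passing to
inverse permutations shows the same for the sequence read backwards. Making all
the exchanges reverses the row. So in either direction the cost is at most
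$r(r-1)-1$, and it is smaller unless the row is decreasing.

Let $A$ be a half block and $B$ its complement, of sizes $a$ and $b$. Sorting
each of them along its interval of values puts the whole circle in cyclic order.
Use the coordinate in $[-n/2,n/2]$ with origin at the center of $A$. Let $p$ be
the initial location of the head, and $f$ the location of the gap between $0$
and $1$ after both blocks are sorted. Since these are gaps,
$|p|\ge\epsilon_a$ and $|f|\le n/2-\epsilon_b$.

Choose a side $\sigma=\pm1$. Walk to $\sigma\epsilon_a$ and sort $A$ by the
backward sequence, finishing at its end on side $\sigma$. Make two shifts into
$B$. Sort $B$ by the forward sequence, finishing at $\sigma(n/2-\epsilon_b)$,
and walk to $f$. Apart from the first and last walks, this costs at most
$a(a-1)+b(b-1)$.

If $\sigma$ is the sign of $p$, the two walks cost at most
$(|p|-\epsilon_a)+(n/2+\epsilon_b-|f|)$. If $\sigma$ is the sign of $f$, they
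cost at most $(|p|+\epsilon_a)+(n/2-\epsilon_b-|f|)$. The smaller of these
bounds is $\lfloor n/2\rfloor+|p|-|f|$. Interchanging the roles of $A$ and $B$
changes the sign of $|p|-|f|$. Therefore
\[
 |g|\le a(a-1)+b(b-1)+\lfloor n/2\rfloor-\bigl||p|-|f|\bigr|
 =\binom n2-\bigl||p|-|f|\bigr| .
\]

Suppose $|g|=\binom n2$. Then both blocks are decreasing, so $g$ is a reflection
of the circle, and every interval of $\lfloor n/2\rfloor$ positions may serve as
$A$. Let $q$ be the initial location of the gap between the values $1$ and $0$.
Sorting the two blocks reflects the circle in the axis through their centers, so
$|f|=|q|$. Thus all $n$ possible centers of $A$ are equidistant from $p$ and
$q$. For $p\ne q$ only two points of the circle have this property. So $p=q$,
which means $g=\ell_n$.
\end{proof}

\subsection{Upper bound: all other permutations}

\begin{proposition}\label{prop:nohalf}
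If $g$ has no half block, then $|g|<\binom n2$.
\end{proposition}

\begin{proof}
For $n=4$, one of the two neighbors of any entry has a cyclically adjacent
value, so a half block always exists. Thus $n\ge5$. Put $m=\lfloor n/2\rfloor$.
For each $s\in\{0,\dots,N-1\}$ take the unique lift with all
$d_i\in(-N/2,N/2]$, and let $\E$ denote the average over $s$. We estimate the
three terms in turn.

\smallskip\noindent
{\bf Routes.}
Each $d_i$ is uniform on the integers of $(-N/2,N/2]$. Hence
\begin{equation}\label{eq:ED}
 \E D=\frac nN\Bigl\lfloor\frac{N^2}4\Bigr\rfloor .
\end{equation}

\noindent
{\bf Exchanges.}
Let $K_a$ be the number of non-reversed triples containing position $a$. List
the numbers $(g_i-g_a)\bmod n$ for $i=a+1,\dots,a+N$. This list has exactly
$K_a$ increasing pairs, so $K_a$ adjacent exchanges make it decreasing. After
that, every cyclic interval of positions is a block.

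Each of the $n$ intervals of $m$ positions must therefore have had an exchange
across one of its ends. One exchange serves two such intervals. So
$K_a\ge\lceil n/2\rceil$, and $T\le\binom n3-\frac n3\lceil n/2\rceil$.

Apply Proposition~\ref{prop:square} with $z=\E d_i/N$, which does not depend on
$i$. The variance of $d_i$ is $(N^2-1)/12$, and
$\sum\delta_i^2\le n(n^2-1)/3$ by the rearrangement inequality. We obtain
\begin{equation}\label{eq:EI}
 \E I\le\frac Tn+\frac{n^2(N^2-1)}{12N^2}+\frac{N+2}{3N}
 \le\frac{N^2}4+\frac13+\frac1{2N}-\frac{\lceil n/2\rceil}3 .
\end{equation}

\noindent
{\bf Traps.}
If the lift for $s$ has at least two idle edges, they cut $C$ into closed arcs,
which we call \emph{components}. Otherwise we say there are no components. Let
$\alpha_s$ count the closed arcs that contain the cabin and have at most $N/2$
floors. Let $\beta_s$ count the components that avoid the cabin and have fewer
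than $N/2$ floors.

\smallskip\noindent
{\bf Claim 1.} For each $s$, $\tau\le\alpha_s+\beta_s$.

\smallskip
If a route uses a boundary edge of a trap $J$, then by \eqref{eq:count} it
starts and ends outside $J$. It passes through all of $J$, and so
$|J|+1\le N/2$. Choose one boundary edge for each trap of this kind. Every other
trap has two idle boundary edges, so adding all idle edges but one completes a
cover. The number of added edges is the number of components avoiding the cabin.

At most one of those components has $N/2$ or more floors. If there is one, the
component of the cabin has at most $N/2$ floors. It is then counted by
$\alpha_s$, and it is not a trap of the first kind. The claim follows.

\smallskip\noindent
{\bf Claim 2.} $\sum_s\alpha_s\le\binom{m-1}2$.

\smallskip
If $J$ is closed and contains the cabin, the homes of its tokens fill $J$, by
\eqref{eq:count}. Changing $s$ rotates these homes, so a given $J$ is counted
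for at most one $s$. Moreover its $|J|+1$ tokens form a block. For a counted arc
$|J|+1\le\lceil n/2\rceil$, and there are no blocks of size $\lfloor n/2\rfloor$
or $\lceil n/2\rceil$. So $|J|\le m-2$. Exactly $j$ arcs with $j$ floors contain
the cabin, and the claim follows.

\smallskip\noindent
{\bf Claim 3.} $\sum_s\beta_s\le N-1$.

\smallskip
Suppose $Q=[a,b]$ is counted for $s$ and $Q'=[a,b']$ for $s'$, with $b\le b'$.
For $s'$ the homes of the tokens of $Q'$ fill $Q'$, so for $s$ they fill the arc
$H=Q'+s-s'$. For $s$ the homes of the tokens of $Q\subseteq Q'$ fill $Q$, so
$a\in H$.

If $s\ne s'$, then $a$ is not the first floor of $H$. Hence, for $s$, some token
of $Q'$ has home $a-1$. Since $|Q'|<N/2$, its route goes down through the edge
$\{a-1,a\}$. But that edge is idle for $s$. So $s=s'$, and then $Q=Q'$. A
counted pair $(s,Q)$ is thus determined by the floor $a\ne0$, which proves the
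claim.

\smallskip\noindent
{\bf Conclusion.}
The three claims give $2\,\E\tau\le\bigl((m-1)(m-2)+2N-2\bigr)/N$. Adding
\eqref{eq:ED} and \eqref{eq:EI}, and using Theorem~\ref{thm:main}, we find
\[
 |g|-\binom n2\ \le\
 \begin{cases}
 \dfrac12+\dfrac1{4m}-\dfrac m3,& n=2m+1,\ m\ge2,\\[3mm]
 \dfrac{13}{12}-\dfrac1{2m-1}-\dfrac m3,& n=2m,\ m\ge3 .
 \end{cases}
\]
Both expressions are negative in the stated ranges.
\end{proof}

\section{Growth distribution}

\subsection{Length up to a linear error}

For $|z|\le\frac12$ define the $1$-periodic function
\[
 \psi_z(t)=\min_{w\in t+\Z}\bigl((w-z)^2+|w|\bigr).
\]
The convex function $(w-z)^2+|w|$ takes equal values at $w=(z\pm1)/2$. Hence
$\psi_z(t)=(t-z)^2+|t|$ for $|t-z/2|\le\frac12$. It follows that $\psi_z(t)$ is
uniformly Lipschitz in $z$ and $t$, that its derivative in $t$ has uniformly
bounded variation over a period, and that
\begin{equation}\label{eq:mean}
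 \int_0^1\psi_z(t)\,dt=\frac13+\frac{z^2}2 .
\end{equation}

\begin{proposition}\label{prop:approx}
Uniformly over $g\in S_n$,
\[
 |g|=\frac Tn+n\min_{|z|\le1/2,\ t\in\mathbb R}\
 \sum_{i=1}^n\psi_z\Bigl(\frac{\delta_i}n+t\Bigr)+O(n).
\]
\end{proposition}

\begin{proof}
Since $0\le\tau\le N$, we have $|g|=\min(I+D)+O(n)$. Also $|d_i-Nw_i|<1$, so
$D=n\sum|w_i|+O(n)$ for every lift with $D=O(n^2)$.

For the upper bound take optimal $z$ and $t$. Choose $s$ with $|s/N-t|\le1/N$,
and choose each $k_i$ so that $w_i$ attains the minimum defining
$\psi_z(\delta_i/n+s/N)$. Then $|w_i|\le3/4$. The bound follows from
Proposition~\ref{prop:square} and the Lipschitz property.

For the lower bound take a lift minimizing $I+D$. We claim that all
$|c_{ij}|\le1$. Otherwise $c_{ij}\ge2$ for some $i,j$. Raise $k_i$ by one and
lower $k_j$ by one. Then $|c_{ij}|$ drops by $2$. For any other $l$, both
$c_{il}$ and $c_{lj}$ drop by $1$. Their sum was positive by \eqref{eq:triple},
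so $|c_{il}|+|c_{lj}|$ does not grow. Hence $I$ decreases. Before the change,
\[
 d_j-d_i=Nc_{ij}+\bigl(g_j-g_i+N[g_i>g_j]\bigr)-\bigl(j-i+N[i>j]\bigr)\ge N,
\]
because both expressions in parentheses lie in $[0,N]$. By convexity
$|d_i+N|+|d_j-N|\le|d_i|+|d_j|$, so $D$ does not grow. This contradicts
minimality.

Thus Proposition~\ref{prop:square} is an equality, with $z=\bar w$. By
Theorem~\ref{thm:longest}, $D\le nN/2$, and so
$|\bar w|=|\sum d_i|/(nN)\le\frac12$. Therefore
\[
 I+D=\frac Tn+n\sum_i\bigl((w_i-\bar w)^2+|w_i|\bigr)+O(n),
\]
and the $i$th summand is at least $\psi_{\bar w}(\delta_i/n+s/N)$.
\end{proof}

\subsection{The limit law}

Now let $g$ be uniform in $S_n$, and let $\E$ denote expectation over $g$. We
use the following case of Hoeffding's combinatorial central limit theorem
\cite{Hoef}. Suppose the real $n\times n$ arrays $a_n(i,j)$ are uniformly
bounded, have zero row and column sums, and satisfy
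$n^{-2}\sum_{i,j}a_n(i,j)^2\to\sigma^2>0$. Then $n^{-1/2}\sum_ia_n(i,g_i)$
converges in distribution to $\mathcal N(0,\sigma^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
{\bf Triples.}
Generate $g$ as the ranks of $n$ independent uniform points of $[0,1)$. Given
any one point of a triple, its two cyclic orientations are equally likely. So
two triples with at most one common index have independent orientations. Hence
$\E T=\frac12\binom n3$ and $\operatorname{Var}T=O(n^4)$. In particular
$n^{-3/2}(T/n-n^2/12)\to0$ in probability.

\smallskip\noindent
{\bf Fourier expansion.}
Put
\[
 F_r=\frac1{\sqrt n}\sum_{j=1}^ne^{2\pi\mathrm i r\delta_j/n},\qquad
 Z_n(z,t)=\sum_{r\ne0}\widehat\psi_z(r)\,e^{2\pi\mathrm i rt}F_r .
\]
The regularity of $\psi_z$ gives $\widehat\psi_z(r)=O(r^{-2})$ and
\begin{equation}\label{eq:coef}
 \widehat\psi_z(r)-\widehat\psi_0(r)=O\bigl(\min(|z|,r^{-2})\bigr)
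 =O\bigl(|z|^{1/4}|r|^{-3/2}\bigr).
\end{equation}
By Proposition~\ref{prop:approx} and \eqref{eq:mean}, the variable
$n^{-3/2}(|g|-\frac5{12}n^2)$ differs from
\begin{equation}\label{eq:min}
 \min_{|z|\le1/2,\ t}\Bigl(\frac{\sqrt n\,z^2}2+Z_n(z,t)\Bigr)
\end{equation}
by a term that tends to $0$ in probability.

\smallskip\noindent
{\bf Removing $z$.}
If $n\nmid r$, then $\E\,e^{2\pi\mathrm i r(g_j-g_l)/n}=-1/(n-1)$ for $j\ne l$,
which gives $\E|F_r|^2=n/(n-1)$. If $n\mid r$, then $|F_r|=\sqrt n$. So the
variables $W_n=\sum_{r\ne0}|r|^{-3/2}|F_r|$ have bounded expectations.

By \eqref{eq:coef} there is a constant $c$ such that
$|Z_n(z,t)-Z_n(0,t)|\le c|z|^{1/4}W_n$ for all $z,t$. Since $W_n$ is bounded in
probability, $\min_z(\sqrt n\,z^2/2-c|z|^{1/4}W_n)\to0$ in probability. Thus
\eqref{eq:min} may be replaced by $\min_tZ_n(0,t)$.

\smallskip\noindent
{\bf The Gaussian process.}
Apply Hoeffding's theorem to $a_n(i,j)=P((j-i)/n)$, where $P$ is any nonzero
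real trigonometric polynomial of mean zero. For large $n$ the row and column
sums vanish, and $\sigma^2=\int_0^1P^2$. By the Cram\'er--Wold device, for each
fixed $M$ the real and imaginary parts of $F_1,\dots,F_M$ converge jointly to
independent $\mathcal N(0,\frac12)$ variables. Integration by parts gives
\[
 \psi_0(t)=\frac13+\sum_{r\ge1}\frac{2(-1)^r-1}{\pi^2r^2}\cos2\pi rt .
\]
The terms of $Z_n(0,t)$ with $|r|>M$ contribute $O(M^{-1/2}W_n)$, uniformly in
$t$. The series for $Z$ converges uniformly almost surely, and the signs of its
coefficients do not affect its law. Hence $Z_n(0,\cdot)\to Z$ in distribution in
the uniform norm, and the minima converge as well.

\smallskip\noindent
{\bf The limit is not Gumbel.}
Since $\int_0^1Z=0$, we have $\min Z\le0$. Also
\[
 \min Z\le\int_0^1Z(t)(1-\cos2\pi t)\,dt=-\frac{3\,\xi_1}{2\sqrt2\,\pi^2},
\]
so $\min Z$ is unbounded below, and its law is nondegenerate. By the convergence
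of types theorem, every nondegenerate limit of affine normalizations of $|g|$ is
an affine image of this law. Its support therefore lies in a half-line, whereas
Gumbel and Gaussian laws have the whole line as their support.
\end{proof}

\end{document}
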